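# Extreme Risk Measures from Polylogarithmic Data: Log-Concave Exponential Families and Sparse Markov Random Fields with a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

When the input distribution is unknown, the empirical estimate of a tail probability $\rho$ needs order $1/\rho$ observations. Plugging in a fitted model can instead need polynomially many observations in the number of parameters. We avoid both costs for two classes of correctly specified exponential families. In the first, the $k$-dimensional sufficient statistic has a log-concave density. The second consists of finite-state Markov random fields with $k$ sites on a known bounded-degree graph, with unknown potentials, conditional probabilities bounded below, and a spectral gap. For any fixed event of probability $\rho$, the Rao–Blackwell estimator has relative error $\epsilon$ with probability $2/3$ after
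$$O\big(\epsilon^{-2}\log^2(e/\rho)+\log k\big)$$
observations. The same number estimates Value at Risk to relative accuracy $\epsilon$ in level, and Conditional Value at Risk (CVaR) to additive accuracy $\epsilon$, for any measurable loss with values in $[0,1]$. For bounded, convex, Lipschitz losses on a bounded convex set, a single-pass stochastic approximation minimizes CVaR from $O(\epsilon^{-2}(\log^2(e/\rho)+\log k))$ observations. Both classes are covered by one isoperimetric theorem, whose leading term we show to be optimal. Our bounds count observations, not computation.

## 1 Introduction

Let $\mathbf X$ have law $\mathbb P$, and let $\phi$ be a measurable loss, scaled to take values in $[0,1]$. The upper Value at Risk (VaR, or quantile) and Conditional Value at Risk (CVaR, or superquantile) at level $\rho$ are
$$\mathrm{VaR}_\rho(\mathbb P)=\sup\{\gamma:\mathbb P(\phi\ge\gamma)\ge\rho\},$$
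$$\mathrm{CVaR}_\rho(\mathbb P)=\min_{\gamma}\Big\{\gamma+\frac1\rho\int(\phi-\gamma)_+\,d\mathbb P\Big\}=\int_0^1\min\Big\{1,\frac{\mathbb P(\phi>t)}{\rho}\Big\}\,dt. \tag{1}$$
We are interested in extreme levels, such as $\rho\le10^{-6}$.

The starting point is *Extreme Risk Measures: Estimation and Optimization via Stochastic Approximation* (ERM). That paper also treats a *latent* measure $\mathbb P$, which is accessible only through observations. It fits a parametric model by moment projection and runs adaptive importance sampling on the fit. Its guarantees are asymptotic.

In the latent setting the scarce resource is data, since simulation cannot repair an error in the fitted tail. So how many observations does an extreme risk measure require?

Two obstacles suggest a large answer. A sample much smaller than $1/\rho$ is unlikely to contain the event. A sample much smaller than the number of parameters does not determine the model. We show that, under an isoperimetric condition on the sufficient statistic, a sample that is tiny in both senses still determines the risk.

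### 1.1 Related Work

Adaptive importance sampling for VaR and CVaR (Bardou et al., 2009; He et al., 2024) takes the input law as given. Huang et al. (2024) study how uncertainty in that law affects rare events for sums of i.i.d. inputs.

Our estimator is classical. It conditions the empirical measure on the sufficient statistic (Blackwell, 1947). Kolmogorov (1950) did this for normal tail probabilities, and Broniatowski & Caron (2012) approximate such conditional laws in fixed dimension. Our contribution is its error analysis.

The closest mathematical precedent is the sampling theorem of Klartag & Regev (2011). They show that a random subspace estimates the measure of any subset of the sphere, with relative error governed by the logarithm of that measure. Their proof uses spherical harmonics and hypercontractivity, which are unavailable here. We borrow their device of testing the event against the set on which the estimator deviates.

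For exponential families of growing dimension, Portnoy (1988) obtains normal approximations when $k^2/n\to0$. Koltchinskii (2022) estimates smooth functionals efficiently in log-concave models, with additive error and $k\le n^{\alpha}$ for some $\alpha<1$. We treat only expectations of bounded functions, but obtain relative error and allow $\log k=o(n)$.

Learning an Ising model on a known graph in total variation takes a number of observations linear in the number of edges (Devroye et al., 2020). On trees, logarithmically many suffice for marginals of bounded order (Bresler & Karzand, 2020). Our events may depend on every site.

The use of a Poincaré inequality to smooth sums goes back to Johnson & Barron (2004) and Artstein et al. (2004). Our Lemma 1 is of this kind. Its one-step inequality also appears, with geometric weights, in Section 5.1 of arXiv:2612.43060, and its form resembles the asymptotic strong Feller estimates of Hairer & Mattingly (2006). For rare events we need a multiplicative version, which is Lemma 2.

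### 1.2 Our contribution

Write $L=\log(e/\rho)$. Our assumptions, (A1)–(A3) below, involve a Poincaré constant $\kappa$ and a crude smoothness constant $D$.

1. **Estimation.** Under (A1)–(A3), $O(\kappa(L^2/\epsilon^2+\log D))$ observations suffice for any fixed tail probability, VaR or CVaR (Theorem 1 and Corollary 1).
2. **Log-concave families.** If the sufficient statistic has a log-concave density, then $\kappa=O(1)$ and $D=O(k)$ at every parameter value. The estimator also attains the Cramér–Rao bound up to a term of order $n^{-2}$ (Theorem 2).
3. **Random fields.** The assumptions hold for bounded-degree fields on a known graph with conditional probabilities bounded below and a spectral gap (Theorem 3). All the potentials may be unknown.
4. **Optimization.** Under (A1)–(A3), bounded convex Lipschitz CVaR problems need $O(\kappa(L^2+\log D)/\epsilon^2)$ observations, whatever the number of decision variables (Theorem 4).
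5. **Limits.** The term $\kappa L^2/\epsilon^2$ is necessary in the worst case (Theorem 5). Moment projection can fail polynomially in $k$, and sub-Gaussian tails cannot replace isoperimetry (Propositions 1 and 2).

### 1.3 Paper Outline

Section 2 defines the estimator and states the assumptions. Section 3 treats estimation, Section 4 optimization, and Section 5 lower bounds. The Appendix contains the proofs not given in the text.

### 1.4 Summary of Notation

We write $Qf=\int f\,dQ$. The symbols $\Pr$, $\mathbb E$ and $\mathbb V$ denote probability, expectation and variance, with $\mathbb V[V]=\mathbb E|V-\mathbb EV|^2$ for a random vector. The indicator of $A$ is $\mathbb I_A$. The letters $c$ and $C$ denote positive universal constants that may change from line to line.

## 2 Background

The observations $\mathbf X_1,\mathbf X_2,\dots$ are i.i.d. on a standard Borel space $\mathcal X$. Their law $\mathbb P$ is an unknown member of the family
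$$\mathbb P_\theta(dx)=\exp\big(\theta^\top\Gamma(x)-K(\theta)\big)\,h(dx),\qquad\theta\in\Theta\subseteq\mathbb R^k,$$
where $h$ and $\Gamma$ are known. Let $\mathbf Y_i=\Gamma(\mathbf X_i)$ have law $\mu$ and finite second moments. Put $S_n=\mathbf Y_1+\dots+\mathbf Y_n$ and
$$\widehat{\mathbb P}_n(\cdot)=\Pr(\mathbf X_1\in\cdot\mid S_n). \tag{2}$$
By sufficiency, (2) does not depend on $\theta$. It is a probability measure determined by the data, and $\mathbb E[\widehat{\mathbb P}_nf]=\mathbb Pf$. When $\Gamma(x)=x$ and $h$ is a density, its density is proportional to $h(x)\,h^{*(n-1)}(S_n-x)$.

We analyze (2) through the operator $TF(y)=\mathbb EF(y+\mathbf Y)$ and one of two gradients.

* **Continuous case.** The law $\mu$ has a density, $\nabla$ is the usual gradient, and $a=0$. *Regular* means Lipschitz, and gradient bounds are understood almost everywhere.
* **Discrete case.** There are a finite list $\mathcal W$ of vectors and a number $a>0$, and $\nabla F(y)=a^{-1}(F(y+w)-F(y))_{w\in\mathcal W}$. *Regular* means bounded and measurable.

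In both cases $\nabla TF=T\nabla F$ for regular $F$. Fix constants $\kappa\ge\max(1,a^2)$ and $D\ge\max(2,\kappa)$.

**Assumption (A1):** For regular $F$, $\;\mathbb V[F(\mathbf Y)]\le\kappa\,\mathbb E|\nabla F(\mathbf Y)|^2$.

**Assumption (A2):** For regular $F$, $\;|\mathbb E\nabla F(\mathbf Y)|^2\le2\mathbb V[F(\mathbf Y)]+2\kappa\,\mathbb V[\nabla F(\mathbf Y)]$.

**Assumption (A3):** For measurable $G:\mathbb R^k\to[0,1]$, the function $TG$ is regular and $|\nabla TG|\le D$.

Assumption (A2) fixes the scale. In the continuous case it follows from (A1) when $\mathrm{Cov}(\mathbf Y)\succeq I$. Indeed, for $b=\mathbb E\nabla F(\mathbf Y)$, applying (A1) to $F(y)-b^\top y$ gives
$$|b|\le\mathbb V[b^\top\mathbf Y]^{1/2}\le\mathbb V[F(\mathbf Y)]^{1/2}+\big(\kappa\mathbb V[\nabla F(\mathbf Y)]\big)^{1/2}. \tag{3}$$

The assumptions concern only the true law. They may be checked after any invertible affine change of $\Gamma$, even one depending on $\theta$, because such a change leaves (2) unchanged.

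## 3 Quantile and Superquantile Estimation Algorithm

---
**Algorithm 1** [Estimation with a latent measure]

1. Read $\mathbf X_1,\dots,\mathbf X_n$ once, storing only the running sum $S_n$.
2. Return $\widehat{\mathbb P}_n(A)$, $\mathrm{VaR}_\rho(\widehat{\mathbb P}_n)$ or $\mathrm{CVaR}_\rho(\widehat{\mathbb P}_n)$, as required.

---

Step 2 is a simulation problem with a known input law, so it uses no further data.

By Bayes' rule, $\widehat{\mathbb P}_n(A)/\mathbb P(A)$ is the likelihood ratio between the law of $S_n$ given $\mathbf X_1\in A$ and its unconditional law. We must therefore show that the other $n-1$ summands hide the fact that the first one is rare. Assumptions (A1)–(A3) are in force in Sections 3.1 and 3.2.

### 3.1 Gradient Bounds

**Lemma 1.** *For regular $F$ and $m\ge1$,*
$$|\nabla T^mF|^2\le\frac4m\Big(T^m(F^2)-(T^mF)^2\Big)+e^{-m/(6\kappa)}\,T^m|\nabla F|^2 .$$

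*Proof.* Let $r=2\kappa/(1+2\kappa)\le e^{-1/(3\kappa)}$. Applying (A2) to $F(y+\cdot)$ and rearranging gives
$$|\nabla TF|^2\le r\,T|\nabla F|^2+2(1-r)\big(T(F^2)-(TF)^2\big).$$
Define
$$u_i=T^{m-i}|\nabla T^iF|^2,\qquad v_i=T^{m-i}\big((T^iF)^2\big)-T^{m-i-1}\big((T^{i+1}F)^2\big)\ge0.$$
Then $u_{i+1}\le ru_i+2(1-r)v_i$. Also, $u_i$ is nonincreasing by Jensen's inequality. Hence, for $i\le m$,
$$u_m\le u_i\le r^iu_0+2(1-r)\sum_{l<i}r^{i-1-l}v_l .$$
Averaging over the integers $i\in(m/2,m]$ gives $u_m\le r^{m/2}u_0+\frac4m\sum_{l<m}v_l$. The last sum telescopes. $\square$

The next lemma is the main step. It bounds the gradient by the function itself, down to an exponentially small floor.

**Lemma 2.** *Let $G:\mathbb R^k\to[0,1]$ be measurable, let $j\ge1$ be an integer, and let $n\ge600\kappa\max(j^2,\log D)$. Then*
$$|\nabla T^nG|\le\frac{12j}{\sqrt n}\big(T^nG+2^{-j}\big).$$

*Proof.* **Halving the floor.** Let $F\ge0$ be bounded and regular. Suppose that $|\nabla F|\le\ell(F+\eta)$ with $\ell,\eta>0$ and $a\ell\le1/2$. We claim that, for $m\ge40\kappa$,
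$$|\nabla T^mF|\le\Big(\ell+\frac{12}{\ell m}\Big)\Big(T^mF+\frac\eta2\Big). \tag{4}$$

Put $H=F+\eta$, $F_1=\eta\log(H/\eta)$ and $F_2=F-F_1$. By the mean value theorem, each component of $\nabla F_1(y)$ is $\eta/\xi$ times the same component of $\nabla F(y)$. Here $\xi=H(y)$ in the continuous case, and $\xi$ lies between $H(y)$ and $H(y+w)$ in the discrete case. In either case $\xi\ge\eta$ and $H/2\le\xi\le3H/2$. Therefore
$$|\nabla F_1|\le2\ell\eta,\qquad|\nabla F_2|\le\Big(1-\frac{2\eta}{3H}\Big)\ell H=\ell\Big(F+\frac\eta3\Big).$$
The second bound gives $|\nabla T^mF_2|\le\ell(T^mF+\eta/3)$.

Since $\log(1+x)\le\sqrt x$, we have $F_1^2\le\eta F$. Lemma 1 and the arithmetic–geometric mean inequality give
$$|\nabla T^mF_1|\le2\sqrt{\frac{\eta\,T^mF}{m}}+2\ell\eta\,e^{-m/(12\kappa)}\le\frac{12}{\ell m}T^mF+\frac{\ell\eta}{12}+\frac{\ell\eta}{12}.$$
Adding the two estimates proves (4).

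**Initialization.** Put $m=\lfloor n/(2j)\rfloor$, $n_1=n-jm-1$ and $\ell_0=6j/\sqrt n$. Then $m\ge\max(40\kappa,n/(3j))$ and $n_1\ge n/3$. Let $F=T^{n_1+1}G$. Lemma 1, applied to $TG$, and (A3) give
$$|\nabla F|^2\le\frac3n+D^2e^{-n/(18\kappa)}\le\frac{17}n\le\ell_0^2 .$$
For the middle inequality, write $x=n/\kappa$ and use $xe^{-x/36}\le14$ and $\kappa D^2e^{-x/36}\le D^3e^{-x/36}\le1$. Thus the hypothesis of (4) holds with $(\ell,\eta)=(\ell_0,1)$.

**Iteration.** Apply (4) $j$ times. Each application halves $\eta$ and increases $\ell$ by at most $12/(\ell_0m)\le\ell_0/j$. So $\ell\le2\ell_0$ throughout, and $2a\ell_0\le12/\sqrt{600}<1/2$, as required. $\square$

The last lemma is a form of the standard passage from a Poincaré inequality to exponential concentration (Gromov & Milman, 1983; Aida & Stroock, 1994).

**Lemma 3.** *Let $u$ be bounded and regular with $|\nabla u|\le\ell$, where $0<2\ell\sqrt\kappa\le1$. If $\nu\le\mu/p$ is a probability measure, then*
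$$\Big|\log\frac{\nu(e^u)}{\mu(e^u)}\Big|\le4\ell\sqrt\kappa\,\log\frac2p .$$

*Proof.* We may assume $\mu u=0$. Put $s=1/(2\ell\sqrt\kappa)\ge1$ and $M(t)=\mu(e^{tu})$. For $|t|\le s$ we have $|t|a\ell\le1/2$, so $|\nabla e^{tu/2}|^2\le\frac12t^2\ell^2e^{tu}$. By (A1),
$$M(t)-M(t/2)^2\le\tfrac18(t/s)^2M(t).$$
Iterate, using $-\log(1-x)\le8x/7$ on $[0,1/8]$ and $2^i\log M(\pm s2^{-i})\to0$. This gives $M(\pm s)\le e^{2/7}<2$. By the power mean inequality,
$$(2/p)^{-1/s}\le\nu(e^{-su})^{-1/s}\le\nu(e^u)\le\nu(e^{su})^{1/s}\le(2/p)^{1/s}.$$
The same bounds hold for $\mu(e^u)$. $\square$

### 3.2 Error Analysis

**Theorem 1.** *Assume (A1)–(A3). Let $f:\mathcal X\to[0,1]$ be measurable, with $p=\mathbb Pf>0$, and put $L=\log(e/p)$. If $n\ge C\kappa(L^2+\log D)$, then*
$$\mathbb V\big[\widehat{\mathbb P}_nf\big]\le\frac{C\kappa L^2p^2}{n}.$$
*Moreover, for every integer $j$ with $1\le j\le c\sqrt{n/\kappa}/L$,*
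$$\Pr\Big(\big|\widehat{\mathbb P}_nf/p-1\big|>CjL\sqrt{\kappa/n}\Big)\le2^{1-j}.$$

The proof is in the Appendix. For comparison, the empirical frequency of an event has relative variance $(1-p)/(np)$. Theorem 1 replaces $1/p$ by $\kappa\log^2(e/p)$, and the dimension enters only through the initial sample size.

**Corollary 1.** *Assume (A1)–(A3). Let $\rho\le1/4$, $L=\log(e/\rho)$ and $n\ge C\kappa(L^2+\log D)$. Let $f$ and $\phi$ be measurable with values in $[0,1]$.*

*(a) If $\mathbb Pf\le\rho$, then $\mathbb V[\widehat{\mathbb P}_nf]\le C\kappa L^2\rho^2/n$.*

*(b) For $0<\epsilon\le1/2$, with probability at least $1-C\kappa L^2/(n\epsilon^2)$,*
$$\mathrm{VaR}_{(1+\epsilon)\rho}(\mathbb P)\le\mathrm{VaR}_\rho(\widehat{\mathbb P}_n)\le\mathrm{VaR}_{(1-\epsilon)\rho}(\mathbb P). \tag{5}$$

*(c) $\mathbb E\big(\mathrm{CVaR}_\rho(\widehat{\mathbb P}_n)-\mathrm{CVaR}_\rho(\mathbb P)\big)^2\le C\kappa L^2/n$.*

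The proof is in the Appendix.

**Remark.** These guarantees hold for each fixed loss. Taking medians of $O(\log(M/\delta))$ independent runs makes them hold for $M$ losses at once, with probability $1-\delta$. In particular, one can minimize or maximize CVaR over a finite set of decisions without convexity.

### 3.3 Log-Concave Version

Suppose $\Gamma(\mathbf X)$ has a log-concave density on $\mathbb R^k$ for one parameter value, and hence for all of them. Examples are:

* exponential tilts of any log-concave baseline;
* Gaussians with known covariance and unknown location, truncated to a known convex body;
* Wishart matrices with unknown scale and known degrees of freedom at least the order plus one.

We use the recently proved Kannan–Lovász–Simonovits inequality (Bizeul et al., 2026, Theorem 1.1, building on work of Song and Zhang). It states that every isotropic log-concave law satisfies $\mathbb V[F(\mathbf Y)]\le C\,\mathbb E|\nabla F(\mathbf Y)|^2$ for locally Lipschitz, square-integrable $F$.

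**Theorem 2.** *In such a family, every member satisfies (A1)–(A3) with $\kappa\le C$ and $D\le Ck$.*

*Further, let $f,p,L$ be as in Theorem 1, and let $\zeta$ be the $L^2(\mathbb P)$ projection of $f-p$ on the span of the centered coordinates of $\Gamma$. If $n\ge C(L^2+\log k)$, then*
$$\widehat{\mathbb P}_nf-p=\frac1n\sum_{i=1}^n\zeta(\mathbf X_i)+W,\qquad\mathbb EW^2\le\frac{Cp^2L^2(L^2+\log k)}{n^2},$$
*and $W$ is orthogonal to the sum.*

The proof is in the Appendix. The variance of the first term, $\mathbb P\zeta^2/n$, is exactly the Cramér–Rao bound for $\mathbb P_\theta f$ in the full family. So the estimator is efficient as soon as $\log k=o(n)$, provided $p$ and $\mathbb P\zeta^2$ stay bounded away from zero.

### 3.4 Markov Random Field Version

Let $\mathcal X=\{1,\dots,q\}^d$ with $q\ge2$, and fix a known graph on the $d$ sites with maximum degree $\Delta$. Let $\Gamma$ and $\log h$ be sums of finite functions, each depending on a single clique. This includes the family of all strictly positive Markov random fields on the graph.

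**Theorem 3.** *Suppose the true law satisfies $\mathbb P(X_i=z\mid X_{-i})\ge b>0$ for all $i,z$. Suppose also that, for some $C_P\ge1$ and all $f$,*
$$\mathbb V[f(\mathbf X)]\le C_P\sum_{i=1}^d\mathbb E\,\mathbb V[f(\mathbf X)\mid X_{-i}]. \tag{6}$$
*Then (A1)–(A3) hold with $\kappa=2(\Delta+1)b^{-2\Delta-3}C_P$ and $D=\max(\kappa,\sqrt d)$.*

The proof is in the Appendix. Inequality (6) is the spectral gap of the Glauber dynamics. It holds with $C_P$ independent of $d$ under Dobrushin's condition (Wu, 2006). For such a network of $d$ interacting defaults with unknown couplings, $O(\epsilon^{-2}\log^2(e/\rho)+\log d)$ observations estimate the probability of any prescribed set of default patterns of mass $\rho$.

## 4 Superquantile Optimization Algorithm

Let $\Omega$ be a compact convex set of diameter at most one, in any finite dimension. Let $\phi(\omega,x)\in[0,1]$ be measurable and convex in $\omega$, with a measurable subgradient $\phi'(\omega,x)$ of norm at most one. We minimize $J(\omega)$, the CVaR of $\phi(\omega,\mathbf X)$ at level $\rho\le1/4$.

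### 4.1 Related Work

For unrestricted input laws, this problem requires order $1/(\rho\epsilon^2)$ samples (Levy et al., 2020). Variance reduction alone does not give a fast algorithm. Lam & Meesena (2026) show, for a relative accuracy criterion, that stochastic gradient descent can fail from an unsafe starting point even with efficient gradient estimators. The cause is that the gradient of (1) can be of order $1/\rho$ when the threshold is too low.

We handle this by updating the threshold implicitly. Proximal steps are a known stabilizer (Asi & Duchi, 2019) and have been used for CVaR (Meng & Gower, 2023). The point here is that the analysis needs variance control only for events of probability at most $\rho$, and works from any start.

---
**Algorithm 2** [Superquantile optimization with a latent measure]

1. Choose any $\omega_1\in\Omega$ and $\gamma_1\in[0,1]$. Set $\alpha=N^{-1/2}$.
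2. For $t=1,\dots,N$:
   * Form $\widehat{\mathbb P}_m$ from $m$ fresh observations. Let $Q_t$ be this measure, or the empirical measure of $\lceil1/\rho\rceil$ independent draws from it.
   * Find $\gamma_{t+1}$ and a function $\chi_t$ such that
   $$\mathbb I_{\{\phi(\omega_t,\cdot)>\gamma_{t+1}\}}\le\chi_t\le\mathbb I_{\{\phi(\omega_t,\cdot)\ge\gamma_{t+1}\}},\qquad\gamma_{t+1}=\gamma_t+\alpha\Big(\frac{Q_t\chi_t}\rho-1\Big).$$
   * Put $g_t=\rho^{-1}Q_t[\chi_t\phi'(\omega_t,\cdot)]$, and let $\omega_{t+1}$ be the projection of $\omega_t-\frac\alpha4g_t$ on $\Omega$.
3. Return $\bar\omega=N^{-1}\sum_{t\le N}\omega_t$.

---

The threshold step always has a solution. It is the optimality condition for minimizing $\gamma+\rho^{-1}Q_t(\phi(\omega_t,\cdot)-\gamma)_++(\gamma-\gamma_t)^2/(2\alpha)$ over the real line.

**Theorem 4.** *Assume (A1)–(A3) and the above conditions on $\Omega$ and $\phi$. If $m\ge C\kappa(\log^2(e/\rho)+\log D)$, then*
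$$\mathbb EJ(\bar\omega)-\min_\Omega J\le\frac6{\sqrt N}.$$
*Thus $O(\kappa(\log^2(e/\rho)+\log D)/\epsilon^2)$ observations give expected excess CVaR at most $\epsilon$.*

The proof is in the Appendix.

## 5 Lower Bounds with a Latent Measure

In this section a procedure must succeed with probability at least $2/3$ under every member of the family. The three proofs are in the Appendix.

**Theorem 5.** *For every $\lambda\in(0,1/2]$ there is a one-parameter exponential family whose members satisfy (A1)–(A3) with $\kappa=D=C/\lambda$, and which has the following property. Let $\rho\le c\lambda^2$ and $\epsilon\le1/100$. For each task below, some event or loss forces every procedure to use at least $c\log^2(1/\rho)/(\lambda\epsilon^2)$ observations:*

1. *estimating a probability of order $\rho$ to relative error $\epsilon$;*
2. *estimating VaR in the sense of (5);*
3. *estimating CVaR to additive error $\epsilon$;*
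4. *finding a $3\epsilon$-optimal decision in the setting of Section 4.*

So the factor $\kappa\log^2(1/\rho)/\epsilon^2$ cannot be improved in any of its three parameters. The next result shows why we condition on $S_n$ instead of fitting a model.

**Proposition 1.** *In the family $\mathcal N(\theta,I_k)$, take $\theta=0$ and $A=\{|x|^2>z\}$ with $\mathbb P(A)=\rho$. If $k\ge Cn^2\log(e/\rho)$, then the moment projection of the empirical measure gives $A$ an expected probability of at least $0.99$.*

Finally, tail conditions on the sufficient statistic are not enough.

**Proposition 2.** *For $\rho\le1/10$ there is a $k$-parameter family in which $\mathrm{Cov}(\mathbf Y)\succeq I$ and all unit linear functionals of $\mathbf Y-\mathbb E\mathbf Y$ are sub-Gaussian with a universal constant. In this family, some event with probability in $[\rho,2\rho]$ requires $c\min(1/\rho,\sqrt k)$ observations for relative error $1/10$.*

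## 6 Conclusion

Under (A1)–(A3), an extreme risk measure can be estimated and optimized from far fewer observations than are needed to see the event or to learn the model.

The results assume a correctly specified family. They do not bound the cost of sampling from (2), and an arbitrary black-box loss may still require order $1/\rho$ simulated evaluations. The constants are large and have not been optimized, and we report no experiments. We do not determine whether the term $\log D$ is necessary.

## References

* ERM. *Extreme Risk Measures: Estimation and Optimization via Stochastic Approximation.*
* Aida, S. & Stroock, D. (1994). Moment estimates derived from Poincaré and logarithmic Sobolev inequalities. *Math. Res. Lett.*
* Artstein, S., Ball, K., Barthe, F. & Naor, A. (2004). On the rate of convergence in the entropic central limit theorem. *Probab. Theory Related Fields.*
* arXiv:2612.43060. A quantitative reverse Hargé inequality and applications in convex geometry.
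* Asi, H. & Duchi, J. (2019). Stochastic (approximate) proximal point methods. *SIAM J. Optim.*
* Bardou, O., Frikha, N. & Pagès, G. (2009). Computing VaR and CVaR using stochastic approximation and adaptive unconstrained importance sampling. *Monte Carlo Methods Appl.*
* Bizeul, P., Klartag, B. & Lehec, J. (2026). Presenting a proof of the Kannan–Lovász–Simonovits conjecture. arXiv:2610.05474.
* Blackwell, D. (1947). Conditional expectation and unbiased sequential estimation. *Ann. Math. Statist.*
* Bresler, G. & Karzand, M. (2020). Learning a tree-structured Ising model in order to make predictions. *Ann. Statist.*
* Broniatowski, M. & Caron, V. (2012). Long runs under a conditional limit distribution. arXiv:1202.0731.
* Dembo, A., Kagan, A. & Shepp, L. (2001). Remarks on the maximum correlation coefficient. *Bernoulli.*
* Devroye, L., Mehrabian, A. & Reddad, T. (2020). The minimax learning rates of normal and Ising undirected graphical models. *Electron. J. Stat.*
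* Gromov, M. & Milman, V. (1983). A topological application of the isoperimetric inequality. *Amer. J. Math.*
* Hairer, M. & Mattingly, J. (2006). Ergodicity of the 2D Navier–Stokes equations with degenerate stochastic forcing. *Ann. of Math.*
* He, S., Jiang, G., Lam, H. & Fu, M. (2024). Adaptive importance sampling for efficient stochastic root finding and quantile estimation. *Oper. Res.*
* Huang, Z., Lam, H. & Liu, Z. (2024). Propagation of input tail uncertainty in rare-event estimation. arXiv:2401.00172.
* Johnson, O. & Barron, A. (2004). Fisher information inequalities and the central limit theorem. *Probab. Theory Related Fields.*
* Klartag, B. & Regev, O. (2011). Quantum one-way communication can be exponentially stronger than classical communication. *STOC*; arXiv:1009.3640.
* Kolmogorov, A. N. (1950). Unbiased estimates. *Izv. Akad. Nauk SSSR Ser. Mat.*
* Koltchinskii, V. (2022). Estimation of smooth functionals in high-dimensional models: bootstrap chains and Gaussian approximation. *Ann. Statist.*
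* Lam, H. & Meesena, W. (2026). Safe start: configuring optimization algorithms for decision-making under extreme risks. arXiv:2608.09872.
* Levy, D., Carmon, Y., Duchi, J. & Sidford, A. (2020). Large-scale methods for distributionally robust optimization. *NeurIPS.*
* Lovász, L. & Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms.*
* Meng, S. Y. & Gower, R. (2023). A model-based method for minimizing CVaR and beyond. *ICML.*
* Portnoy, S. (1988). Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity. *Ann. Statist.*
* Wu, L. (2006). Poincaré and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. *Ann. Probab.*

## Appendix

**Proof of Theorem 1:**

Take $n\ge10^6\kappa(L^2+\log D)$, and put
$$R=\widehat{\mathbb P}_nf/p,\qquad\tau=100L\sqrt{\kappa/n}\le\tfrac1{10},\qquad j_*=\big\lfloor\sqrt{n/\kappa}/50\big\rfloor\ge6L.$$
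Let $\nu$ be the law of $\Gamma(\mathbf X)$ under $(f/p)\,d\mathbb P$, so that $\nu\le\mu/p$. For a Borel set $B$, let $g=T^{n-1}\mathbb I_B$. Then
$$\mu g=\Pr(S_n\in B)=:\delta,\qquad\nu g=p^{-1}\mathbb E[f(\mathbf X_1)\mathbb I_B(S_n)]=\mathbb E[R\,\mathbb I_B(S_n)].$$

Fix an integer $j$ with $1\le j\le j_*$, and put $\eta=2^{-j}$. Lemma 2 applies with $n-1$ in place of $n$. As in its proof, a single discrete step changes $g+\eta$ by at most half its value. Hence $u=\log(g+\eta)$ satisfies $|\nabla u|\le25j/\sqrt n$. Lemma 3 now gives
$$e^{-j\tau}\le1+\frac{\mathbb E[(R-1)\mathbb I_B(S_n)]}{\delta+\eta}\le e^{j\tau}. \tag{7}$$

Put $x_j=2(e^{j\tau}-1)$. Since $R$ is a function of $S_n$, we may take $B=\{R-1>x_j\}$. If $\delta\ge\eta$, the middle of (7) exceeds $1+x_j/2=e^{j\tau}$, which is impossible. Likewise take $B=\{1-R>x_j\}$. If $\delta\ge\eta$, the middle of (7) is less than $2-e^{j\tau}\le e^{-j\tau}$, which is again impossible. Therefore
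$$\Pr(|R-1|>x_j)\le2^{1-j}\qquad(1\le j\le j_*).$$
Since $x_j\le4j\tau$ when $j\tau\le1$, this proves the tail bound.

For the variance, use $x_j\le2j\tau e^{j/10}$ and $|R-1|\le1/p$:
$$\mathbb E(R-1)^2\le\sum_{j=1}^{j_*}2^{2-j}x_j^2+2^{1-j_*}p^{-2}\le C\tau^2+2^{1-j_*/2}.$$
Here we used $e^{1/5}<2$ and $2^{-j_*/2}\le2^{-3L}\le p^2$. Finally, $2^{-j_*/2}\le C/j_*^2\le C\kappa/n$. $\square$

**Proof of Corollary 1:**

(a) Choose $s\in[0,\rho]$ so that $s+(1-s)f$ has mean $\rho$, and apply Theorem 1 to this function.

(b) Let $v_\pm=\mathrm{VaR}_{(1\pm\epsilon)\rho}(\mathbb P)$. Then $\mathbb P(\phi>v_-)\le(1-\epsilon)\rho$ and $\mathbb P(\phi\ge v_+)\ge(1+\epsilon)\rho$. Put
$$f_-=\mathbb I_{\{\phi>v_-\}},\qquad f_+=\frac{\rho\,\mathbb I_{\{\phi\ge v_+\}}}{\mathbb P(\phi\ge v_+)}.$$
By (a) and Chebyshev's inequality, both $\widehat{\mathbb P}_nf_-<\rho$ and $\widehat{\mathbb P}_nf_+\ge\rho/(1+\epsilon)$ hold with the stated probability. The first gives the upper bound in (5). The second gives $\widehat{\mathbb P}_n(\phi\ge v_+)\ge\rho$, and hence the lower bound.

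(c) Let $p_t=\mathbb P(\phi>t)$. Put $f_t=\mathbb I_{\{\phi>t\}}$ if $p_t\le\rho$, and $f_t=(\rho/p_t)\mathbb I_{\{\phi>t\}}$ otherwise. In either case the integrands in (1) for $\widehat{\mathbb P}_n$ and $\mathbb P$ differ by at most $|\widehat{\mathbb P}_nf_t-\mathbb Pf_t|/\rho$. Apply (a) and Minkowski's integral inequality. $\square$

**Proof of Theorem 2:**

**The assumptions.** Put $\mathbf Y$ in isotropic position, with density $\pi$. The Kannan–Lovász–Simonovits inequality gives (A1), and (3) gives (A2).

An isotropic log-concave density satisfies $\pi(w)\ge e^{-Ck}\sup\pi$ for $|w|\le1/9$ (Lovász & Vempala, 2007, Section 5). For such $w$ and $0<t<1$, log-concavity gives
$$\min\{\pi(x),\pi(x+tw)\}\ge e^{-Ckt}\,\pi\big(x/(1-t)\big).$$
The right side integrates to $e^{-Ckt}(1-t)^k$. So a shift by $tw$ changes $\mu$ by at most $Ckt$ in total variation. This proves (A3) with $D\le Ck$.

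**The expansion.** Let $f^\perp=f-p-\zeta$ and $W_i=\mathbb E[f^\perp(\mathbf X_1)\mid S_i]$. Symmetry gives the stated expansion with $W=W_n$. Each $W_i$ is orthogonal to the affine functions of $S_i$.

Choose $m$ of order $L^2+\log k$, large enough for Theorem 1, and let $n\ge4m$. Then $\|W_m\|_2\le CpL/\sqrt m$.

Write $W=G(S_n)$. The function $G$ is a $[0,1]$-valued function minus an affine function of slope at most one, so $|\nabla TG|\le D+1$. With $g=T^{n-m}G$,
$$\|W\|_2^2=\mathbb E[f^\perp(\mathbf X_1)G(S_n)]=\mathbb E[W_mg(S_m)]\le\|W_m\|_2\big(\kappa m\,\mathbb V[\nabla g(S_m)]\big)^{1/2}. \tag{8}$$
For the inequality, subtract from $g$ the linear function with slope $\mathbb E\nabla g(S_m)$. Then use the Poincaré inequality for $S_m$, which holds with constant $\kappa m$ by the Efron–Stein inequality.

Let $r=\lfloor n/2\rfloor$. The Hoeffding decomposition gives $\mathbb V[\mathbb E(H(S_r)\mid S_m)]\le(m/r)\mathbb V[H(S_r)]$ for square-integrable $H$ (Dembo et al., 2001). Apply this to the components of $\nabla T^{n-r}G$, and then apply Lemma 1 to $TG$:
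$$\mathbb V[\nabla g(S_m)]\le\frac mr\Big(\frac Cn\|W\|_2^2+(D+1)^2e^{-n/(18\kappa)}\Big)\le\frac{Cm}{n^2}\Big(\|W\|_2^2+\frac{p^2}{n^2}\Big).$$
The last step uses $\kappa\le C$ and $n\ge C(L+\log k)$. Substituting in (8) gives
$$\|W\|_2^2\le\frac{CpL\sqrt m}n\Big(\|W\|_2+\frac pn\Big).$$
Hence $\|W\|_2\le CpL\sqrt m/n$. $\square$

**Proof of Theorem 3:**

Let $N[i]$ consist of site $i$ and its neighbours, and let $x^{i\to z}$ be $x$ with its $i$th entry replaced by $z$. The vector $\Gamma(x^{i\to z})-\Gamma(x)$ depends on $x$ only through $\sigma=x_{N[i]}$. Let $\mathcal W$ list these vectors, indexed by the triples $(i,\sigma,z)$. Each site contributes at most $q^{\Delta+2}$ of them.

Write $\partial_wF(y)=F(y+w)-F(y)$. Put $M=2(\Delta+1)b^{-2\Delta-3}$ and $a=\sqrt M$, so that $\nabla=\partial/a$. Since $q\le1/b$, we have $|\mathcal W|\le dM$, which proves (A3).

Let $\mathbf X'$ be $\mathbf X$ with site $i$ resampled, and let $\mathbf Y'=\Gamma(\mathbf X')$. Then
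$$\mathbb E\,\mathbb V[F(\mathbf Y)\mid X_{-i}]=\tfrac12\mathbb E\big(F(\mathbf Y')-F(\mathbf Y)\big)^2\le\sum_{w\text{ at }i}\mathbb E\big(\partial_wF(\mathbf Y)\big)^2.$$
Together with (6), this proves (A1) with constant $MC_P$.

For (A2), fix $w=(i,\sigma,z)$ and let $\sigma'=\sigma^{i\to z}$. Let $E_\sigma$ be the event $\{\mathbf X_{N[i]}=\sigma\}$. Its probability is at least $\beta=b^{\Delta+1}$. By the Markov property,
$$\mathbb E[F(\mathbf Y+w)\mid E_\sigma]=\mathbb E[F(\mathbf Y)\mid E_{\sigma'}].$$
Consequently,
$$\mathbb E[\partial_wF(\mathbf Y)\mid E_\sigma]=\mathbb E[F(\mathbf Y)\xi_w],\qquad\xi_w=\frac{\mathbb I_{E_{\sigma'}}}{\mathbb P(E_{\sigma'})}-\frac{\mathbb I_{E_\sigma}}{\mathbb P(E_\sigma)}.$$

The variable $\xi_w$ depends only on $\mathbf X_{N[i]}$. It satisfies $\mathbb E[\xi_w\mid X_{-i}]=0$ and $\mathbb E\xi_w^2\le2/\beta$. So variables belonging to distinct nonadjacent sites are orthogonal. Each row of their Gram matrix therefore has absolute sum at most $(\Delta+1)q^{\Delta+2}\cdot2/\beta\le M$. It follows that
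$$\sum_w\big(\mathbb E[F(\mathbf Y)\xi_w]\big)^2\le M\,\mathbb V[F(\mathbf Y)].$$
By the Cauchy–Schwarz inequality,
$$\big(\mathbb E[\partial_wF(\mathbf Y)\mid E_\sigma]-\mathbb E\,\partial_wF(\mathbf Y)\big)^2\le\beta^{-1}\mathbb V[\partial_wF(\mathbf Y)].$$
Together these give
$$|\mathbb E\,\partial F(\mathbf Y)|^2\le2M\,\mathbb V[F(\mathbf Y)]+2\beta^{-1}\mathbb V[\partial F(\mathbf Y)].$$
Divide by $M$ and use $\beta^{-1}\le\kappa$. $\square$

**Proof of Theorem 4:**

Both choices of $Q_t$ are unbiased for $\mathbb P$ and independent of the past. By Corollary 1(a), both satisfy
$$\mathbb V[Q_tf]\le2\rho^2\quad\text{whenever }0\le f\le1\text{ and }\mathbb Pf\le\rho. \tag{9}$$
Here one $\rho^2$ comes from $\widehat{\mathbb P}_m$, and at most one more from the synthetic draws.

Put $F_t(\omega,\gamma)=\gamma+\rho^{-1}Q_t(\phi(\omega,\cdot)-\gamma)_+$ and $s_t=Q_t\chi_t/\rho$. Let $(\omega^*,\gamma^*)$ minimize $\mathbb EF_t$, with $\gamma^*\in[0,1]$. The minimum value is $\min_\Omega J$.

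**Upper estimate.** The vector $(g_t,1-s_t)$ is a subgradient of $F_t$ at $(\omega_t,\gamma_{t+1})$, and $|g_t|\le s_t$. Define
$$V_t=\frac2\alpha|\omega_t-\omega^*|^2+\frac1{2\alpha}(\gamma_t-\gamma^*)^2 .$$
Nonexpansiveness of the projection and the identity $1-s_t=(\gamma_t-\gamma_{t+1})/\alpha$ give
$$F_t(\omega_t,\gamma_{t+1})-F_t(\omega^*,\gamma^*)\le V_t-V_{t+1}+\frac\alpha8s_t^2-\frac\alpha2(s_t-1)^2 . \tag{10}$$

**Lower estimate.** Let $v_t$ be the true VaR of $\phi(\omega_t,\cdot)$, and put $\gamma'=\max(\gamma_t,v_t)$. Choose $\chi'$, depending only on the past, with
$$\mathbb I_{\{\phi(\omega_t,\cdot)>\gamma'\}}\le\chi'\le\mathbb I_{\{\phi(\omega_t,\cdot)\ge\gamma'\}},\qquad\mathbb P\chi'\le\rho,$$
and with $\mathbb P\chi'=\rho$ if $\gamma'=v_t$. Put $s'=Q_t\chi'/\rho$. Convexity in $\gamma$ gives
$$\begin{aligned}F_t(\omega_t,\gamma_{t+1})&\ge F_t(\omega_t,\gamma')+(1-s')(\gamma_t-\gamma')+\alpha(1-s')(s_t-1)\\&\ge F_t(\omega_t,\gamma')+(1-s')(\gamma_t-\gamma')-\alpha(1-s')^2-\frac\alpha4(s_t-1)^2 .\end{aligned} \tag{11}$$

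Now condition on the past. The first term on the right has mean at least $J(\omega_t)$. The second has mean zero, because either $\gamma'=\gamma_t$ or $s'$ has mean one. By (9), $(1-s')^2$ has mean at most $3$.

Combine (10) and (11), using $s_t^2\le2(s_t-1)^2+2$. The terms in $(s_t-1)^2$ cancel, leaving
$$\mathbb EJ(\omega_t)-\min_\Omega J\le\mathbb E[V_t-V_{t+1}]+\tfrac{13}4\alpha .$$
Average over $t$, and use $V_1\le5/(2\alpha)$ and the convexity of $J$. $\square$

**Proof of Theorem 5:**

**The family.** Let $\mathbf X=(Z,U)$, where $U$ is uniform on $[0,1]$ and independent of $Z$. Take $\Gamma=Z$ and $\theta\in[0,1/4]$, with base weights $h(0)=1-\lambda$ and $h(i)=\lambda2^{-i}$ for $i\ge1$. Direct summation gives $K(0)=0$, $0\le K'\le C\lambda$ and $c\lambda\le K''\le C\lambda$.

Successive probabilities of $Z$ have ratio at most $2/3$. With $\partial F(i)=F(i+1)-F(i)$, it follows that
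$$\|F(Z)-F(0)\|_2\le\sum_{r\ge1}\big\|\partial F(Z-r)\,\mathbb I_{\{Z\ge r\}}\big\|_2\le\sum_{r\ge1}(2/3)^{r/2}\|\partial F(Z)\|_2 .$$
Take $\mathcal W=\{1\}$ and $a^2=1/\mathbb V[Z]$. Then (A1) holds with $\kappa=C/\lambda$, for all square-integrable functions. The argument in (3), with the linear function $y\mapsto aby$, gives (A2). Assumption (A3) is immediate.

**Two close alternatives.** Let $t=\lfloor\log_2(\lambda/(4\rho))\rfloor$. The condition on $\rho$ ensures that $t\ge c\log(1/\rho)$, and that $t$ exceeds any prescribed constant. Put $A=\{Z>t,\ U\le u\}$. By choosing $u\le1/2$, we can give $\mathbb P_0(A)$ any value in $(0,2\rho]$. Moreover,
$$\mathbb P_\theta(A)/\mathbb P_0(A)\ge e^{\theta t-K(\theta)}\ge e^{\theta t/2}.$$
By continuity, some $\theta\le200\epsilon/t$ makes this ratio exactly $1+100\epsilon$. For this $\theta$,
$$\mathrm{KL}(\mathbb P_0,\mathbb P_\theta)=K(\theta)-\theta K'(0)\le C\lambda\epsilon^2/t^2 .$$
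If $n\le ct^2/(\lambda\epsilon^2)$, Pinsker's inequality puts the two sample laws within $1/4$ in total variation. It remains to make their acceptable answers disjoint.

* **Tasks 1 and 3.** Take $\mathbb P_0(A)=\rho/4$ and $\phi=\mathbb I_A$. The probabilities differ by a factor $1+100\epsilon$, and the CVaRs differ by $25\epsilon$.
* **Task 2.** Take $\mathbb P_0(A)=(1-2\epsilon)\rho$ and $\phi=\mathbb I_A$. Then (5) forces the answer $0$ under $\mathbb P_0$ and the answer $1$ under $\mathbb P_\theta$.
* **Task 4.** Take $\mathbb P_0(A)=\rho/4$ and $A'=\{U>1-(1+50\epsilon)\rho/4\}$. On $\Omega=[0,1]$, let $\phi(\omega,\cdot)=\omega\mathbb I_A+(1-\omega)\mathbb I_{A'}$. Then $J$ is affine, with slope $-12.5\epsilon$ under $\mathbb P_0$ and $12.5\epsilon$ under $\mathbb P_\theta$. No decision is $3\epsilon$-optimal for both. $\square$

**Proof of Proposition 1:**

The moment projection is $\mathcal N(\bar{\mathbf X}_n,I_k)$. Unconditionally, a draw from it has law $\mathcal N(0,(1+1/n)I_k)$. With $L=\log(e/\rho)$, the standard chi-square tail bound gives
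$$z\le k+2\sqrt{kL}+2L\le k\big(1+1/(4n)\big).$$
The expected probability of $A$ is therefore at least $\Pr\big(\chi_k^2>k(1-3/(8n))\big)$. By Chebyshev's inequality, this is at least $1-15n^2/k$. $\square$

**Proof of Proposition 2:**

Let $\mathbf X=(V,\mathbf Y)$ and $\Gamma=\mathbf Y$, with $|\theta|\le1$. Under the base measure, $V$ is Bernoulli$(\rho)$ and $\mathbf Y\mid V\sim\mathcal N(0,(1+V)I_k)$. Tilting multiplies the odds of $A=\{V=1\}$ by $e^{|\theta|^2/2}$, and gives $\mathbf Y\mid V\sim\mathcal N((1+V)\theta,(1+V)I_k)$. The stated properties of the family follow.

Compare $\theta=0$ with $\theta$ uniform on $\{\pm k^{-1/2}\}^k$. The probability of $A$ is $\rho$ in the first case and at least $1.5\rho$ in the second. Up to a combined total variation error of $3n\rho$, every label is zero and the observations are $\mathcal N(\theta,I_k)$. For those Gaussian observations, the chi-square divergence of the mixture from the null is
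$$\cosh(n/k)^k-1\le e^{n^2/(2k)}-1 .$$
So the two sample laws are within $1/4$ in total variation whenever $n\le c\min(1/\rho,\sqrt k)$. $\square$
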